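# A Short Proof of the Asymptotic Optimality of KL-UCB-SC for Budgeted Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We consider bandit problems in which every action yields a random reward and consumes a random part of a budget $B$. Watanabe, Komiyama, Nakamura and Kudo introduced the policy KL-UCB-SC for this problem. They proved a regret upper bound for all rewards and costs in $[0,1]$ and a matching lower bound for Bernoulli ones. We give a short, self-contained proof of both bounds for the unmodified policy. The main step is to move the empirical reward–cost pair along a straight line toward the true pair. Convexity of the Kullback-Leibler divergence then gives one integrable random variable per action that controls both underestimation and overestimation. The resulting bound holds on every sample path and for all horizons at once, so it applies directly at the round when the budget runs out. The proof also reduces the remainder in the upper bound from $O((\ln B)^{6/7})$ to $O((\ln B)^{4/5})$.

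**key words:** *budgeted multi-armed bandits, KL-UCB, asymptotic optimality, convexity*

## 1. Introduction

In the *budgeted multi-armed bandit problem* [2], a player collects rewards and pays costs until a budget is exhausted. Both are random with unknown means, so the player has to learn which action has the best ratio of mean reward to mean cost. The policy KL-UCB-SC of Watanabe et al. [1] keeps a joint confidence region for the two means of each action. It chooses the action whose region contains the largest ratio. The main result of [1] is that this policy is asymptotically optimal for Bernoulli rewards and costs, and that its regret upper bound extends to all distributions on $[0,1]$.

Three things make the proof in [1] long. The exploration level is exactly $\ln t$, so a failure probability of order $1/t$ per round is not small enough. The confidence region is two-dimensional, so one-dimensional monotonicity arguments have to be applied case by case. Finally, the number of rounds is random.

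One convexity argument removes the first two difficulties. The confidence region does not have to contain the true pair of means. It only has to come within $\epsilon$ of it. Stopping $\epsilon$ short of the true pair reduces the divergence by a factor $1-\epsilon/2$ and by a further $\epsilon^2$, whatever the direction of the estimation error. The factor makes an exponential moment bounded uniformly in the sample size, and the term $\epsilon^2$ makes these moments summable. We take expectations only at the end, which removes the third difficulty.

### 1.1 Contributions

- We prove Theorems 2–5 and Corollary 1 of [1] at full strength. They appear below as Theorems 1–4 and Corollary 1. Beyond elementary probability and calculus, we use only the three textbook facts in Appendix A. No result about bandits is assumed.
- We replace the separate probabilistic analyses of the optimal and the suboptimal actions by one lemma (Lemma 1), which does not distinguish directions of error.
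- We improve the additive term in the bound on the number of suboptimal choices from $O(\epsilon^{-6})$ to $33\epsilon^{-4}$. The proof also covers the variant KL-UCB-SC+, whose asymptotic behavior is discussed only informally in [1].

## 2. Related Work

For classical bandits, the asymptotic lower bound is due to Lai and Robbins [4] and Burnetas and Katehakis [5]. KL-UCB attains it in several models [6]. Its analyses split the suboptimal choices into underestimation of the best action and overestimation of another, and we do the same.

Two short treatments of the one-dimensional case are closest to ours. Lattimore and Szepesvári [9, Chapter 10] use a random time after which the best action is no longer underestimated, with the larger exploration level $\ln(1+t\ln^2t)$. Honda [8] handles the levels $\ln t$ and $\ln(t/n)$ by the method of Honda and Takemura [7], which bounds the number of underestimations by a sum of exponentiated divergences. Appendix B of [1] is a two-dimensional version of that method. We borrow both the random time and the sum. To our knowledge, what is new is the way the sum is built and estimated, and its use for both kinds of error.

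In higher dimensions, Maillard [10] obtains boundary crossing estimates for exponential families by a much longer argument. Ramdas [11] characterizes the classical models in which the lower bound is attainable, using a different policy. We know of no proof for KL-UCB-SC other than the one in [1].

Our other ingredients are known. Exponential moments of the empirical divergence are studied by Agrawal [12], whose bound for multinomial samples is sharper than the crude one we need. Lemma 2 is the usual supporting-hyperplane argument, related to the dual form of the minimum divergence in [7]. Our lower bound follows Garivier, Ménard and Stoltz [13], with Jensen's inequality (the easy half of the Donsker–Varadhan formula) in place of data processing. Cayci et al. [14] give budgeted lower bounds for more general models. Handling a random horizon through its expectation and the concavity of the logarithm is familiar from bandits with knapsacks; see Flajolet and Jaillet [15].

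## 3. Problem Settings

There are $K$ actions. Action $j$ has an i.i.d. sequence of rewards in $[0,1]$ with mean $\mu_j$ and an i.i.d. sequence of costs in $[0,1]$ with mean $\tau_j$, where $\theta_j=(\mu_j,\tau_j)\in(0,1)^2$. The $n$-th choice of $j$ reveals the $n$-th terms of these sequences. All the sequences are independent. The independence of rewards from costs is implicit in [1], where it is used in Appendices B and D. Remark 2 shows that it cannot be dropped.

At round $t=1,2,\dots$, a policy chooses an action $I(t)$ from its past observations, possibly at random, and observes a reward $X(t)$ and a cost $C(t)$. As in the analysis of [1], a policy is defined for all rounds, and the budget $B$ only determines the stopping round

$$T(B)=\min\{t : C(1)+\dots+C(t)>B\}.$$

Let $N_j(t)$ be the number of choices of $j$ before round $t$, and let $\tau_{\min}=\min_j\tau_j$.

The ratio $\mu_j/\tau_j$ is assumed to have a unique maximizer $i^*$. Write $\theta^*=(\mu^*,\tau^*)$ for its means, and put $\rho^*=\mu^*/\tau^*$ and $\Delta_i=\rho^*-\mu_i/\tau_i$. The *regret* of a policy $\pi$, as defined in [1], is

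$$\tilde R^\pi(B)=\sum_{i\ne i^*}\tau_i\Delta_i\,\mathbb E[N_i(T(B))].$$

Its relation to the reward lost against the best policy is explained in [1], [3] and is not needed here.

## 4. Policy KL-UCB-SC

Let $d_{\rm KL}(x,m)=x\ln\frac xm+(1-x)\ln\frac{1-x}{1-m}$, with the usual conventions at $0$ and $1$. For points $z=(x,y)$ and $w=(\mu,\tau)$ of $[0,1]^2$, put

$$d(z,w)=d_{\rm KL}(x,\mu)+d_{\rm KL}(y,\tau),\qquad \|z-w\|=\max\{|x-\mu|,|y-\tau|\}.$$

For $\delta>0$, define

$$\phi(z,\delta)=\max\{\mu/\tau : d(z,(\mu,\tau))\le\delta\},$$

where a ratio with denominator $0$ is read as $\infty$. The maximum is attained: at $z$ itself if $y=0$, and by compactness if $y>0$.

Let $\hat\theta_{j,n}$ be the average of the first $n$ reward–cost pairs of action $j$. At round $t$, KL-UCB-SC chooses any action that maximizes the index

$$U_j(t)=\phi\Big(\hat\theta_{j,N_j(t)},\frac{\ln t}{N_j(t)}\Big),$$

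where $U_j(t)=\infty$ if $N_j(t)=0$.

## 5. Analytical Results

For $i\neq i^*$, the constant in both bounds is

$$D_i=\min\{d(\theta_i,a\theta^*) : a>0,\ a\theta^*\in[0,1]^2\}.$$

It is the divergence from $\theta_i$ to the line of pairs whose ratio is $\rho^*$. Since $d(\theta_i,w)\to\infty$ as $w$ approaches the boundary of the square, the minimum is attained at an interior point, which we call $\bar\theta_i$. Since $\theta_i$ is not on the line, $D_i>0$.

Sections 5.1 and 5.2 bound the number of suboptimal choices from above and below, and Sect. 5.3 deduces the regret bounds. The proofs of the lemmas and of Theorem 2 are in the appendices.

### 5.1 Upper Bound on the Number of Suboptimal Choices

Fix $\epsilon\in(0,1)$. Call a sample size $n\ge1$ *bad for $j$* if $\|\hat\theta_{j,n}-\theta_j\|>\epsilon$. The first lemma is the only concentration estimate we need.

**Lemma 1.** *For each action $j$, there is a random variable $W_j\ge0$ with $\mathbb E[W_j]\le16\epsilon^{-4}$ such that*

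*(a) at most $W_j$ sample sizes are bad for $j$;*

*(b) $U_j(t)\ge\dfrac{\mu_j-\epsilon}{\tau_j+\epsilon}$ at every round $t\ge W_j$.*

*Proof.* See Appendix B. □

The second lemma is deterministic. It says that a well-estimated suboptimal action needs a radius of almost $D_i$ to look nearly optimal.

**Lemma 2.** *For each $i\ne i^*$, there is a constant $h_i>0$, depending only on $\theta_i$ and $\theta^*$, such that for all $z\in[0,1]^2$ and $\delta>0$,*

$$\|z-\theta_i\|\le\epsilon\ \text{ and }\ \phi(z,\delta)\ge\frac{\mu^*-\epsilon}{\tau^*+\epsilon}\quad\Longrightarrow\quad\delta\ge D_i-h_i\epsilon .$$

*Proof.* See Appendix C. □

The upper bound now follows by counting.

**Theorem 1.** *Let the policy be KL-UCB-SC, let $i\ne i^*$, and let $0<\epsilon<\min\{1,D_i/h_i\}$. On every sample path and for all $T\ge1$,*

$$N_i(T)\le\frac{\ln T}{D_i-h_i\epsilon}+1+W_i+W_{i^*}.\tag{1}$$

*In particular, $\mathbb E[N_i(T)]\le(1+O(\epsilon))\dfrac{\ln T}{D_i}+33\epsilon^{-4}$.*

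*Proof.* Consider the $N_i(T)$ rounds $t<T$ with $I(t)=i$. They have distinct values of $n=N_i(t)$. Discard those in which $n=0$, or $n$ is bad for $i$, or $t<W_{i^*}$. By Lemma 1(a), at most $1+W_i+W_{i^*}$ rounds are discarded.

In each remaining round, $\|\hat\theta_{i,n}-\theta_i\|\le\epsilon$, and Lemma 1(b) gives

$$\phi\Big(\hat\theta_{i,n},\frac{\ln t}{n}\Big)=U_i(t)\ge U_{i^*}(t)\ge\frac{\mu^*-\epsilon}{\tau^*+\epsilon}.$$

By Lemma 2, $1\le n\le\ln T/(D_i-h_i\epsilon)$. This proves (1). Taking expectations gives the second statement. □

### 5.2 Lower Bound on the Number of Suboptimal Choices

**Definition 1** (Strong consistency). *A policy is strongly consistent if, on every instance, $\mathbb E[N_i(T)]=o(T^a)$ for each suboptimal action $i$ and each $a>0$.*

We use this property only on Bernoulli instances.

**Theorem 2.** *Suppose that all rewards and costs are Bernoulli. For every strongly consistent policy and every $i\ne i^*$,*

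$$\mathbb E[N_i(T)]\ge(1-o(1))\frac{\ln T}{D_i}.$$

*Proof.* See Appendix D. □

### 5.3 Regret Bounds

Because (1) holds for all $T$ at once, we need very little information about $T(B)$.

**Lemma 3.** *For every policy, $T(B)>B$ and $\mathbb E[T(B)]\le(B+1)/\tau_{\min}$.*

*Proof.* See Appendix E. □

**Theorem 3.** *Let $\pi$ be KL-UCB-SC. For any reward and cost distributions as in Sect. 3,*

$$\tilde R^\pi(B)\le\sum_{i\ne i^*}\frac{\tau_i\Delta_i}{D_i}\ln B+O\big((\ln B)^{4/5}\big).$$

*Proof.* Put $T=T(B)$ in (1) and take expectations. By Jensen's inequality and Lemma 3,

$$\mathbb E[N_i(T(B))]\le\frac{\ln((B+1)/\tau_{\min})}{D_i-h_i\epsilon}+33\epsilon^{-4}.$$

Take $\epsilon=(\ln B)^{-1/5}$, which is allowed for large $B$. Then multiply by $\tau_i\Delta_i$ and sum over $i\ne i^*$. □

**Theorem 4.** *Suppose that all rewards and costs are Bernoulli. For every strongly consistent policy $\pi$,*

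$$\tilde R^\pi(B)\ge\sum_{i\ne i^*}\frac{\tau_i\Delta_i}{D_i}\ln B-o(\ln B).$$

*Proof.* Lemma 3 gives $N_i(T(B))\ge N_i(\lceil B\rceil)$. Apply Theorem 2 with $T=\lceil B\rceil$. □

KL-UCB-SC is strongly consistent by Theorem 1, so we obtain the main result of [1].

**Corollary 1.** *For Bernoulli rewards and costs, KL-UCB-SC is asymptotically optimal. Its regret satisfies $\tilde R^\pi(B)/\ln B\to\sum_{i\ne i^*}\tau_i\Delta_i/D_i$, and no strongly consistent policy has a smaller lower limit.*

**Remark 1.** KL-UCB-SC+ uses $\ln(t/N_j(t))$ in place of $\ln t$. For this policy, multiply the $n$-th term in the definition (A·2) of $W_j$ by $n$, as in [8]. Then (a) and (b) of Lemma 1 hold by the same proof. Also $\mathbb E[W_j]\le16\epsilon^{-6}$, because $\sum_n ne^{-n\epsilon^2}=(2\sinh(\epsilon^2/2))^{-2}\le\epsilon^{-4}$. Since $\ln(t/n)\le\ln T$, inequality (1) is unchanged. Taking $\epsilon=(\ln B)^{-1/7}$ gives Theorem 3 with remainder $O((\ln B)^{6/7})$, and hence Corollary 1, for this policy too.

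**Remark 2.** Theorem 3 fails if a reward may depend on the accompanying cost. Let action 1 return the pair $(1,0)$ or $(0,1)$ with probability $1/2$ each, and let action 2 always return $(3/8,1/2)$. Action 1 is optimal, and $U_2(t)\ge3/4$ for all $t$.

With probability $2^{-n}$, we have $\hat\theta_{1,n}=(0,1)$. Every $(\mu,\tau)$ with $\mu\ge3\tau/4$ satisfies $d((0,1),(\mu,\tau))=-\ln((1-\mu)\tau)\ge\ln3$. On this event, therefore, action 1 is chosen at most $n$ times before round $3^n$. For $B=3^n$ we get $\mathbb E[N_2(T(B))]\ge2^{-n}(3^n-1-n)$, which grows polynomially in $B$.

### 5.4 Comparison with Other Proofs

The proof in [1] uses eight auxiliary statements (its Lemmas 1–3 and 5–7 and Propositions 1 and 2). Ours uses three. Table 1 shows what replaces each step.

**Table 1** Steps of the two proofs.

| Step | Watanabe et al. [1] | This paper |
|---|---|---|
| Underestimation | Three cases, a divergence inequality from [7], three series of Stieltjes integrals, Gamma-function estimates | Convexity on a segment, one elementary integral, a geometric series |
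| Overestimation | A separate concentration argument | Already contained in Lemma 1 |
| Stability of $D_i$ | Localization of a perturbed minimizer, uniform derivative bounds | One tangent plane |
| Lower bound | Truncated likelihood ratio, maximal law of large numbers | Jensen's inequality |
| Random horizon | Two tail bounds for $T(B)$, summation by parts | Substitution in (1), and Lemma 3 |

Appendix E of [1] also relies on the identity $\mathbb E[N_i(T(B))]=\sum_T\mathbb E[N_i(T)]\Pr\{T(B)=T\}$. This treats $N_i(T)$ and the event $\{T(B)=T\}$ as uncorrelated, which they need not be. The pathwise bound (1) avoids that step.

The short proofs in [8] and [9] concern one unknown mean and a fixed horizon, so they do not give the present theorem. Both compare divergences by using the order of three points on the real line, and both treat the suboptimal action with a second concentration estimate. Applying such a comparison in each coordinate is what leads to the cases in [1]. Lemma 1 needs neither the cases nor the second estimate.

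## 6. Conclusion and Future Work

We derived the asymptotic optimality of KL-UCB-SC from the Chernoff bound, Pinsker's inequality and convexity. The proof keeps the policy and the generality of [1] and gives a smaller remainder.

We do not claim that the remainder $O((\ln B)^{4/5})$ is sharp. Determining the second-order term of the regret is a natural next question.

## Appendix A: Standard Inequalities

**Fact 1** (Convexity [16, Theorem 2.7.2]). *The function $d_{\rm KL}$ is jointly convex in its two arguments. Hence so is $d$.*

**Fact 2** (Pinsker's inequality [16, Lemma 11.6.1]). *For $x,m\in[0,1]$, $d_{\rm KL}(x,m)\ge2(x-m)^2$. Hence $d(z,w)\ge2\|z-w\|^2$.*

**Fact 3** (Chernoff bound [17, Theorem 1]). *Let $\hat m$ be the average of $n$ i.i.d. random variables in $[0,1]$ with mean $m\in(0,1)$. Then $e^{-nd_{\rm KL}(x,m)}$ is an upper bound on $\Pr\{\hat m\ge x\}$ for $x\in[m,1]$, and on $\Pr\{\hat m\le x\}$ for $x\in[0,m]$.*

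## Appendix B: Proof of Lemma 1

Write $d_n=d(\hat\theta_{j,n},\theta_j)$ and $r_n=\|\hat\theta_{j,n}-\theta_j\|$. For each bad $n$, let

$$w_n=\frac{\epsilon}{r_n}\,\hat\theta_{j,n}+\Big(1-\frac{\epsilon}{r_n}\Big)\theta_j .$$

This is the point at distance $\epsilon$ from $\theta_j$ on the segment to $\hat\theta_{j,n}$. The quantity $\epsilon d_n/r_n$ is at least $\epsilon d_n$, because $r_n\le1$. By Fact 2, it is also at least $2\epsilon r_n\ge2\epsilon^2$. Convexity and the average of these two bounds give

$$d(\hat\theta_{j,n},w_n)\le\Big(1-\frac\epsilon{r_n}\Big)d_n\le\Big(1-\frac\epsilon2\Big)d_n-\epsilon^2.\tag{A·1}$$

Define

$$W_j=\sum_{n\text{ bad for }j}\exp\big(n\,d(\hat\theta_{j,n},w_n)\big).\tag{A·2}$$

Each term is at least $1$, which proves (a).

For (b), let $t\ge W_j$ and $n=N_j(t)$. If $n=0$, the index is infinite. Otherwise the region $\{w : n\,d(\hat\theta_{j,n},w)\le\ln t\}$ contains a point within $\epsilon$ of $\theta_j$. This point is $w_n$ if $n$ is bad, by (A·2), and $\hat\theta_{j,n}$ if it is not. Its ratio is at least $(\mu_j-\epsilon)/(\tau_j+\epsilon)$, which proves (b).

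It remains to bound $\mathbb E[W_j]$. The variable $nd_n$ is the sum of two independent variables of the form $Z=nd_{\rm KL}(\hat m,m)$, with $\hat m$ and $m$ as in Fact 3. For $u>0$, the set $\{x : nd_{\rm KL}(x,m)\ge u\}$ consists of at most two closed intervals, one on each side of $m$. Applying Fact 3 at their inner endpoints gives $\Pr\{Z\ge u\}\le2e^{-u}$. Hence

$$\mathbb E\big[e^{(1-\epsilon/2)Z}\big]=1+\Big(1-\frac\epsilon2\Big)\int_0^\infty e^{(1-\epsilon/2)u}\Pr\{Z\ge u\}\,du\le1+\Big(1-\frac\epsilon2\Big)\frac4\epsilon\le\frac4\epsilon .$$

By (A·1) and independence,

$$\mathbb E[W_j]\le\sum_{n\ge1}e^{-n\epsilon^2}\,\mathbb E\big[e^{(1-\epsilon/2)nd_n}\big]\le\frac{16}{\epsilon^2}\cdot\frac1{e^{\epsilon^2}-1}\le\frac{16}{\epsilon^4}.\qquad\square$$

## Appendix C: Proof of Lemma 2

Let $p,q\in\mathbb R^2$ be the gradients of $d$ in its first and second arguments at the interior point $(\theta_i,\bar\theta_i)$. Since $\bar\theta_i$ minimizes $d(\theta_i,\cdot)$ on the line $\mu=\rho^*\tau$, the vector $q$ is normal to that line. Thus $q=\lambda(1,-\rho^*)$ for some real $\lambda$, and $q\cdot\bar\theta_i=0$. By Fact 1, $d$ lies above its tangent plane:

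$$d(z,(\mu,\tau))\ge D_i+p\cdot(z-\theta_i)+\lambda(\mu-\rho^*\tau)\qquad\text{for all }z,(\mu,\tau)\in[0,1]^2.\tag{A·3}$$

Taking $z=(\mu,\tau)=\theta_i$ gives $0\ge D_i-\lambda\tau_i\Delta_i$, so $\lambda>0$.

Now let $z$ and $\delta$ satisfy the hypotheses, and let $(\mu,\tau)$ attain $\phi(z,\delta)$. Then

$$\mu-\rho^*\tau\ge\Big(\frac{\mu^*-\epsilon}{\tau^*+\epsilon}-\rho^*\Big)\tau=-\frac{(1+\rho^*)\epsilon\tau}{\tau^*+\epsilon}\ge-\frac{1+\rho^*}{\tau^*}\,\epsilon .$$

So (A·3) gives $\delta\ge d(z,(\mu,\tau))\ge D_i-h_i\epsilon$, with $h_i=|p_1|+|p_2|+\lambda(1+\rho^*)/\tau^*$. □

## Appendix D: Proof of Theorem 2

Let $\theta'=\bar\theta_i+(\gamma,0)$, where $\gamma>0$ is small enough that $\theta'\in(0,1)^2$. Replacing $\theta_i$ by $\theta'$ gives a Bernoulli instance in which $i$ is the unique optimal action. Write $\mathbb E'$ for expectation in that instance. Let $f$ and $f'$ be the probability mass functions of a reward–cost pair of action $i$ in the original and the new instance. Both are positive on $\{0,1\}^2$.

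Fix $T\ge2$. The replacement multiplies the probability of each history of the first $T-1$ rounds by $e^{-L}$, where

$$L=\sum_{t<T}\mathbb I\{I(t)=i\}\ln\frac{f(X(t),C(t))}{f'(X(t),C(t))}.$$

Conditioning each term on the past and on $I(t)$ gives $\mathbb E[L]=d(\theta_i,\theta')\,\mathbb E[N_i(T)]$.

Put $Y=T-N_i(T)=1+\sum_{j\ne i}N_j(T)$, so that $1\le Y\le T$. By Jensen's inequality,

$$\ln\mathbb E'[Y]=\ln\mathbb E[Ye^{-L}]\ge\mathbb E[\ln Y]-\mathbb E[L].$$

Concavity of the logarithm on $[1,T]$ also gives $\ln Y\ge\frac{Y-1}{T-1}\ln T$. Therefore

$$d(\theta_i,\theta')\,\mathbb E[N_i(T)]\ge\Big(1-\frac{\mathbb E[N_i(T)]}{T-1}\Big)\ln T-\ln\mathbb E'[Y].$$

Strong consistency gives $\mathbb E[N_i(T)]=o(T)$ in the original instance and $\ln\mathbb E'[Y]=o(\ln T)$ in the new one. Hence

$$\liminf_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\ln T}\ge\frac1{d(\theta_i,\theta')}.$$

As $\gamma\to0$, $d(\theta_i,\theta')\to D_i$, which completes the proof. □

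## Appendix E: Proof of Lemma 3

Each cost is at most $1$. So $T(B)>B$, and the total cost of the rounds $t\le T(B)$ is at most $B+1$, even if $T(B)=\infty$. The event $\{T(B)\ge t\}$ is determined before round $t$, and the conditional mean of $C(t)$ given the past is at least $\tau_{\min}$. Thus, as in Wald's identity,

$$B+1\ge\sum_{t\ge1}\mathbb E\big[C(t)\,\mathbb I\{T(B)\ge t\}\big]\ge\tau_{\min}\sum_{t\ge1}\Pr\{T(B)\ge t\}=\tau_{\min}\,\mathbb E[T(B)].\qquad\square$$
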